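# On variance-based k-clustering with an unbounded number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider partitions of an $n$-point set in $\mathbf R^d$ into $k$ clusters that minimize the sum of the cluster variances or, more generally, $\sum_i |S_i|^{\alpha-1}\sum_{x\in S_i}\|x-c(S_i)\|^2$, where $c(S_i)$ is the centroid and $\alpha\in[0,1]$ is fixed. For every fixed $d$ and $\varepsilon>0$, we give a deterministic $(1+\varepsilon)$-approximation algorithm with running time $O(n\log^C n)$. The number $k$ is part of the input, and the time bound does not depend on it. The result extends to a class of costs that includes the sum of standard deviations. For $\alpha<1$, unless P = NP, there is no approximation scheme in unbounded dimension and no fully polynomial one in the plane.

## 1 Introduction

Let $X\subset\mathbf R^d$ be a multiset of $n$ points. A *$k$-clustering* of $X$ is a partition into $k$ nonempty clusters, and its cost is the sum of the costs of the clusters. The variance-based costs of [14, 17] are

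$$\mathrm{cost}_\alpha(S)=|S|^{\alpha-1}\sum_{x\in S}\|x-c(S)\|^2,$$

where $c(S)$ is the centroid of $S$. For $\alpha=1$ we get the $k$-means problem, and for $\alpha=0$ each cluster pays its variance.

Matoušek [17] gave an approximation scheme for $\alpha=1$ that runs in time $O(n\log^k n)$ for fixed $k$, $d$ and $\varepsilon$. He raised two further problems: treating other members of the family, and improving the dependence on $k$. We solve both together for the range $0\le\alpha\le1$.

**Theorem 1.1** *Let $d$ and $\alpha\in[0,1]$ be fixed. Given an $n$-point multiset $X\subset\mathbf R^d$, an integer $k\le n$, and $\varepsilon\in(0,\frac12)$, a $k$-clustering whose $\mathrm{cost}_\alpha$ is at most $1+\varepsilon$ times the minimum can be found deterministically in time $O(n\log^C n)$, where $C=\varepsilon^{-O(1)}$. The bound is independent of $k$.*

The proof uses only a few properties of the cost. Let a cluster with $m$ points and with $s=\sum_{x\in S}\|x-c(S)\|^2$ cost $\varphi(m,s)$, where $\varphi$ is defined for real $m>0$ and $s\ge0$. We call $\varphi$ *admissible*, with exponent $\beta\in(0,1]$, if the following hold for all $m,s>0$ and $t\ge1$:

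- (A1) $\varphi(m,\cdot)$ is concave, $\varphi(m,0)=0$, and $\varphi(m,ts)\ge t^\beta\varphi(m,s)>0$.
- (A2) $\varphi(tm,s)\le\varphi(m,s)\le\varphi(tm,ts)$.

Condition (A2) says that a larger cluster costs no more for the same sum of squares, and no less for the same variance.

**Theorem 1.2** *The conclusion of Theorem 1.1 holds for every admissible $\varphi$ with a fixed exponent $\beta$, provided that $\varphi$ and its right derivative in $s$ can be evaluated in unit time.*

The cost $|S|^\alpha\,\mathrm{Var}(S)^\beta$ is admissible whenever $0\le\alpha\le\beta\le1$ and $\beta>0$. Taking $\beta=1$ gives Theorem 1.1, and $\alpha=0$, $\beta=\frac12$ gives the sum of standard deviations. Sums and minima of finitely many admissible functions are admissible too.

Neither the fixed dimension nor the superpolynomial dependence on $1/\varepsilon$ can be avoided. For the hardness of the case $\alpha=1$ see [5, 16]; for the other cases we prove the following in the Appendix.

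**Theorem 1.3** *Let $\alpha\in[0,1)$ be fixed, let $k$ be part of the input, and suppose that* P $\ne$ NP. *Then minimizing $\mathrm{cost}_\alpha$ has no polynomial-time approximation scheme if $d$ is part of the input, and no fully polynomial one for $d=2$.*

**The difficulty, and an outline.** For $\alpha<1$, a subset of a cluster can be much more expensive than the cluster. For example, $m$ points at $0$ together with the points $\pm1$ have variance $2/(m+2)$, while the two outer points alone have variance $1$. So clusters compete for points, and the centers do not determine the assignment. Moreover, a cluster cut by a quadtree cannot be repaired by splitting it, even if extra clusters are allowed.

Our algorithm repeatedly improves a current clustering. It freezes the clusters that are badly cut by a shifted quadtree, and it reclusters the other points by dynamic programming.For the analysis we must modify an optimal clustering so that it fits the quadtree. Each current cluster is assigned a *sponsor* among the optimal clusters, and it gives the sponsor a small, tightly packed portion of its points. This gift costs little, but it makes the sponsor heavy enough to accept any other points of the donor. Badly cut optimal clusters can then be dissolved.

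**Previous work.** Inaba, Katoh and Imai [14] described optimal clusterings for $\alpha=1,2$ by weighted Voronoi diagrams, and they obtained polynomial algorithms for fixed $k$ and $d$. The scheme of [17] for $k$-means was made linear in $n$, again for fixed $k$, by Har-Peled and Mazumdar [12].

For unbounded $k$ and fixed $d$, local search gives an approximation scheme for $k$-means [9, 10]. Cohen-Addad, Feldmann and Saulpic [7] found a randomized near-linear scheme, whose dependence on $\varepsilon$ was improved in [8]. These results use the fact that each point is served by its nearest center. For $\alpha=1$, our algorithm is deterministic but otherwise offers no improvement over them.

The case $\alpha=2$ is surveyed in [15]. The cluster-aware objectives of [13] are monotone norms of the distances to the center, and they do not include the variance. We know of no earlier approximation scheme for $\mathrm{cost}_\alpha$ with $\alpha<1$ and unbounded $k$, even in the plane.

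We use several known ideas.

- Dynamic programming over a shifted quadtree was applied to clustering in [2], and the small family of shifts follows Chan [6].
- The closest work is [7]. From it we take the special treatment of badly cut parts of a known solution, the iteration of this step, and tables indexed by rounded costs.
- The pairing that preserves the number of clusters goes back to the analysis of local search [4].
- The use of a spanner, and moving a center by a small multiple of the quadratic-mean radius, follow [17].

**Remarks and further work.** We do not cover $\alpha>1$. There a heavy cluster is an expensive place for additional points, and sponsors need not exist. The same obstacle arises for the cost $|S|\,\mathrm{Var}(S)^{1/2}$ from stratified sampling. It would also be interesting to make the exponent $C$ independent of $\varepsilon$.

## 2 Preliminaries

We work in the Real RAM with the floor function. Constants in the $O(\cdot)$ notation depend only on $d$ and $\beta$. We assume that $1/\varepsilon$ is a sufficiently large power of two, and we aim at the factor $1+O(\varepsilon)$. All cubes are axis-parallel and half-open. A *dyadic cube* is a cube of the standard grid of side $2^i$, for some $i\in\mathbf Z$.

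**Admissible functions.** By (A1), $\varphi$ is increasing and subadditive in $s$. Together with (A2), concavity gives

$$\varphi(m/t,s)\le\varphi(m,ts)\le t\,\varphi(m,s)\qquad(t\ge1).\tag{1}$$

It suffices to find a clustering with *at most* $k$ clusters. Indeed, turning the points of a cluster farthest from its centroid into singletons does not increase its size or its variance. By (A1) and (A2), it does not increase the cost.

**Centered clusterings.** We put $q(x,c)=1+\|x-c\|^2$; the added 1 is justified in Section 3. In a *centered clustering*, each cluster $S_j$ has a center $c_j$, not necessarily its centroid. We write

$$m_j=|S_j|,\qquad s_j=\sum_{x\in S_j}q(x,c_j),\qquad r_j=\sqrt{s_j/m_j},\qquad v_j=\varphi(m_j,s_j).$$

The *value* of the clustering is $\mathrm{val}=\sum_j v_j$. The *price* $b_j$ is the right derivative of $\varphi(m_j,\cdot)$ at $s_j$. By concavity,

$$b_js_j\le v_j\qquad\text{and}\qquad\varphi(m_j,s)\le v_j+b_j(s-s_j)\quad\text{for all }s\ge0.\tag{2}$$

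When prices are compared, ties are broken by the index.

**Shifted quadtrees.** Suppose that $X$ and all centers lie in the box $[0,\Delta]^d$, where $\Delta\ge2$. Put $L=\lceil\log_2(n\Delta/\varepsilon)\rceil$. Let $U=\varepsilon^{-O(1)}$ be a large integer, to be fixed in Section 6, and let $P=2UL+1$. Choose $h$ with $4\Delta\le2^h<8\Delta$.

A *shift* is one of the numbers $u=2^{h-1}i/P$, $0\le i<P$. Its quadtree has the root $[-u,2^h-u)^d$, which contains the box. The *cells* arise by repeated subdivision into $2^d$ equal cubes.

We say that a ball $B(c,R)$ is *$t$-cut* if its intersection with the box lies in no cell of side at most $tR$. A pair $(c,R)$, $R\ge1$, is *good* if $B(c,R)$ is not $U$-cut and none of the balls $B(c,2^l)$, $l=0,1,\dots$, is $UL$-cut.

**Lemma 2.1** *For a uniformly random shift, a fixed pair $(c,R)$ is good with probability $1-O(1/U)$.*

**Proof.** Let $D<2^h$ be a power of two. Since $P$ is odd, $u$ modulo $D$ is a uniformly random multiple of $D/P$. So the grid of cells of side $D$ splits a ball of radius $R$ with probability at most $d(2R/D+1/P)$.

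Take for $D$ the largest power of two not exceeding $tR$. We see that a ball is $t$-cut with probability at most $d(4/t+1/P)$, and never if $tR\ge2^h$. It remains to sum over $B(c,R)$ and the $O(L)$ balls with $l\le h$. $\square$

## 3 Reduction to a box of polynomial size

**Proposition 3.1** *After $O(n\log n)$ preprocessing, Theorem 1.2 reduces to the following task. We have $X\subset[0,\Delta]^d$ with $\Delta=(n/\varepsilon)^{O(1)}$, and $\varphi(1,1)=1$. We must find a centered clustering with at most $k$ clusters whose value is at most $1+O(\varepsilon)$ times the minimum.*

**Proof.** Let $k<n$, let $\mathrm{OPT}$ be the minimum cost, and put $\psi(s)=\varphi(1,s)$. By (A2), the cost of a cluster of diameter $g$ lies between $\psi(g^2/2n)$ and $\psi(ng^2)$.

A graph on $X$ with $O(n)$ edges whose path lengths approximate all distances within a factor of 2 can be computed in $O(n\log n)$ time [3]. Let $\tau$ be the length of the $k$th longest edge of its minimum spanning tree.

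Deleting the $k-1$ longest edges of the tree leaves $k$ sets of diameter at most $n\tau$. If $\tau=0$, we are done. Deleting one more edge leaves $k+1$ sets with mutual distances at least $\tau/2$. Hence

$$\psi(\tau^2/8n)\le\mathrm{OPT}\le n\,\psi(n^3\tau^2).$$

Rescale $X$, and correspondingly the second argument of $\varphi$, so that $\tau^2=8n^2(n/\varepsilon)^{1/\beta}$. Then normalize $\varphi(1,1)=1$. Both operations preserve admissibility, and (A1) gives $n\psi(n)\le\varepsilon\,\mathrm{OPT}$.

Define $G$ by $G^2/2n=(3n)^{1/\beta}n^3\tau^2$. In each coordinate, shorten every gap longer than $G$ between consecutive points to length $G$. A cluster spanning such a gap costs at least $3\,\mathrm{OPT}$, both before and after the change. All other clusters are only translated. The points now lie in a box of the required size.

Finally, the value of a cluster is at least its cost. If the center is the centroid, the value is $\varphi(m,s+m)\le\varphi(m,s)+\psi(n)$. So the minimum value is at most $(1+\varepsilon)\mathrm{OPT}$. $\square$

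From now on we deal with this task, and $\mathrm{opt}$ denotes the minimum value. Centers are kept in the box, since projecting a center to the box does not increase its distances to $X$. Every cluster has value between $1$ and $n(1+d\Delta^2)$.

## 4 Sparse clusterings

A centered clustering is *$K$-sparse* if its clusters are equipped with radii $R_j\ge1$ such that:

- $S_j\subseteq B(c_j,R_j)$ for all $j$.
- For every $D>0$ and every cube of side $D$, at most $K$ clusters have their center in the cube and $R_j\ge D$.

**Lemma 4.1** *Any centered clustering can be transformed, in $O(nL^2)$ time, into a $K$-sparse one with $K=O(\varepsilon^{-2d})$. The number of clusters does not increase, and the value increases by a factor of at most $1+O(\varepsilon)$.*

**Proof.** Let $Q_j(t)$ be the largest dyadic cube of side at most $t$ containing $c_j$. Consider the clusters in the order of increasing price, and *retain* $j$ unless $Q_j(\varepsilon r_j)$ contains the center of an already retained cluster. The *champion* of a dyadic cube is the retained cluster of lowest price with center in that cube.

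For $x\in S_j$, let $Q_x=Q_j(\max(\varepsilon r_j,\varepsilon^2\|x-c_j\|))$, and let $D_x$ be its side. We send $x$ to the champion $i$ of $Q_x$. The champion exists, and $b_i\le b_j$. Only $O(L)$ sizes of cubes occur, which gives the time bound.

Since $\|c_i-c_j\|\le\sqrt d\,D_x$, we have

$$q(x,c_i)\le q(x,c_j)+O(\varepsilon)\big(r_j^2+q(x,c_j)\big).$$

Mark the parameters of the new clusters by primes. Summing over $x$ gives $\sum_i b_is_i'\le(1+O(\varepsilon))\sum_j b_js_j$, where $i$ runs over the retained clusters and $j$ over all clusters.

A retained cluster $i$ keeps all its points within distance $r_i/\varepsilon$ of $c_i$. By Markov's inequality, $m_i'\ge(1-\varepsilon^2)m_i$. By (1) and (2), the new value is at most

$$(1+O(\varepsilon))\sum_i\big(v_i-b_is_i+b_is_i'\big)\le(1+O(\varepsilon))\sum_j v_j.$$

Let $R_i=(2\varepsilon^{-2}+\sqrt d)\max D_x$, the maximum being over the points sent to $i$. Then $R_i\ge1$, and $B(c_i,R_i)$ contains these points. A champion of a cube is also the champion of every smaller dyadic cube containing its center. So the centers with $R_i\ge D$ lie in distinct dyadic cubes of a common side $\Omega(\varepsilon^2D)$. This proves sparsity. $\square$

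## 5 A dynamic program

Fix a shift. We call a cluster of a sparse clustering *good* if the pair $(c_j,R_j)$ is good.

**Lemma 5.1** *Let $X'\subseteq X$, an integer $k'$, and $K'=\varepsilon^{-O(1)}$ be given. Suppose that $X'$ has a $K'$-sparse clustering $\Pi$ with at most $k'$ clusters, all of them good. Then a centered clustering of $X'$ with at most $k'$ clusters and of value at most $(1+O(\varepsilon))\mathrm{val}(\Pi)$ can be found, without knowing $\Pi$, in time $nL^{\varepsilon^{-O(1)}}$.*

**Proof.** We use the $O(nL)$ cells of side at least $\varepsilon$ that meet $X'$. Those of side $\varepsilon$ are the leaves. First we describe $\Pi$ by a small amount of information in each cell.

**Territories.** The *service cell* of $x\in S_j$ is the largest cell containing $x$ of side at most $\varepsilon\sqrt{q(x,c_j)}$. The *top cell* of $j$ is the largest cell containing $c_j$ of side at most $UR_j$. Since $j$ is good, the top cell contains all its service cells. The *territory* of $j$ consists of the cells on the paths from its service cells to its top cell.

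Suppose that a cell $Q$ of side $D$ is in the territory of $j$. Then $R_j\ge D/U$, and $c_j$ is within distance $2D/\varepsilon$ of $Q$. By sparsity, each cell is in at most $M=O(K'(U/\varepsilon)^d)$ territories.

**Views.** Let $W$ be the least power of two with $W\ge UL/\varepsilon$. A *view* at $Q$ is a cell obtained by dividing $Q$, or an ancestor of $Q$, into $W^d$ equal parts. A view may be smaller than a leaf, and it need not meet $X'$. There are $O(LW^d)$ views at $Q$. For a view $V$ we put $q(Q,V)=\sup\{q(y,z):y\in Q,\ z\in V\}$.

To obtain the view of cluster $j$ at $Q$, divide the smallest cell containing both $Q$ and $c_j$, and take the part containing $c_j$. The views $V$ at $Q$ and $V'$ at a child $Q'$ obey the following rule:

$$V'\subseteq V\ \text{ if }V\subseteq Q',\qquad V'=V\ \text{ otherwise.}\tag{3}$$

Let $Q$ be the service cell of $x\in S_j$. By goodness, $x$ and $c_j$ lie in a common cell of side at most $2UL\sqrt{q(x,c_j)}$. So the view $V$ of $j$ at $Q$ has side at most $2\varepsilon\sqrt{q(x,c_j)}$, and

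$$q(Q,V)\le(1+O(\varepsilon))\,q(x,c_j).\tag{4}$$

**Streams.** Imagine that each point ascends from its leaf to its service cell, where it joins its cluster. The points joining one cluster at one cell form a *portion*. Put $\xi=\varepsilon/L$. A portion is *small* if it has fewer than $1/\xi$ points, and *large* otherwise.

Points of small portions ascend in the *exact stream*. At most $O(ML/\xi)$ of them leave any cell, since they are all destined for its ancestors. The other points ascend in the *rounded stream*, and we record their numbers only approximately. For this we use the set $\mathcal Z$ consisting of $0$ and of the integers $\lceil(1+\xi)^i\rceil\le n$, $i\ge0$. Rounding an integer in $[0,n]$ down to $\mathcal Z$ changes it by a factor of at most $1+\xi$.

**The table.** A *state* of a cell $Q$ consists of:

- An integer $e=O(ML/\xi)$ and a number $f\in\mathcal Z$, the sizes of the two streams leaving $Q$.
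- At most $M$ *records* $(V,\mu,\sigma)$, one for each cluster whose territory continues to the parent. Here $V$ is a view at $Q$, and $\mu$ and $\sigma$ are the number of points and the sum of $q$ collected so far.
- A *budget*, the total value of the clusters finished in the subtree of $Q$.

The numbers $\mu$, $\sigma$ and the budget are powers of $1+\xi$ between $1$ and $(n\Delta)^{O(1)}$. The budget may also be $0$.

A state of $Q$ is derived from states of its children as follows.

1. Choose at most $M$ clusters at $Q$. Each has a view $V$ and a portion size $z$, which is either small (an integer in $[0,1/\xi)$) or large (a member of $\mathcal Z$ that is at least $1/2\xi$). Map the records of each child injectively to these clusters, obeying (3).
2. Let $e_{\rm in}$ and $f_{\rm in}$ be the sums of $e$ and $f$ over the children. At a leaf, they are nonnegative integers with sum $|X'\cap Q|$. Require that $e_{\rm in}=e+\sum_{\rm small}z$, and that $f_{\rm in}$ and $f+\sum_{\rm large}z$ be within a factor of $1+\xi$ of each other.
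3. For each cluster, let $\mu$ be $z$ plus the $\mu$'s of its records in the children, rounded down; we require this to be positive. Let $\sigma$ be $z\,q(Q,V)$ plus the $\sigma$'s of those records, rounded up.
4. Declare some of the clusters finished; the others give the records of $Q$. The budget is the sum of the children's budgets and of $\varphi(\mu,\sigma)$ over the finished clusters, rounded up.

For each derivable state we store the least possible number of clusters finished in the subtree. At the root we choose the smallest budget among the states with $e=f=0$, no records, and at most $k'$ clusters. Exhaustive enumeration takes time $(L/\varepsilon)^{O(M)}$ per cell, as required.

The clustering $\Pi$ gives a valid derivation, if we round the large portions and the sizes of the rounded stream down to $\mathcal Z$. The depth is $O(L)$, and $(1+\xi)^{O(L)}=1+O(\varepsilon)$. By (1) and (4), the chosen budget is therefore at most $(1+O(\varepsilon))\mathrm{val}(\Pi)$.

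**Recovering a clustering.** Consider the chosen derivation and one of its clusters. By (3), its view can shrink only along a single descending path, and it is inherited unchanged off that path. So all its views have a common point, which we take as the center.

Now we distribute the points bottom-up. The exact stream is divided exactly as prescribed. Suppose that $\theta\,(f+\sum_{\rm large}z)$ points actually arrive at $Q$ in the rounded stream. If there is no large portion, they all continue upwards. Otherwise, the number that continue is $\theta f$, rounded to an integer *in the direction of $f$*. The rest can be divided so that each large portion gets a number of points within 2 of $\theta z$.

By induction, the actual and prescribed numbers at height $t$ differ by a factor of at most $\exp(O(\xi(t+1)))=1+O(\varepsilon)$. In particular, no points leave the root. A cluster finished with $(\mu,\sigma)$ gets at least $(1-O(\varepsilon))\mu$ points, and their sum of $q$ is at most $(1+O(\varepsilon))\sigma$. By (1), the total value is at most $1+O(\varepsilon)$ times the budget. $\square$

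## 6 Improving a given clustering

Let $\mathcal A$ be a $K$-sparse clustering of $X$ with at most $k$ clusters, where $K$ is as in Lemma 4.1. For a given shift, we call a cluster of $\mathcal A$ *frozen* if it is not good.

**Proposition 6.1** *For a suitable $U=\varepsilon^{-O(1)}$ and $K'=\varepsilon^{-O(1)}$, there is a shift with the following property. The points outside the frozen clusters have a $K'$-sparse clustering, all of whose clusters are good. Together with the frozen clusters, it has at most $k$ clusters and value at most*

$$(1+O(\varepsilon))\,\mathrm{opt}+O(\varepsilon)\,\mathrm{val}(\mathcal A).$$

**Proof.** By Lemma 4.1, there is a $K$-sparse clustering $\mathcal O$ with at most $k$ clusters and of value at most $(1+O(\varepsilon))\mathrm{opt}$. We denote its clusters by $S_j$ and those of $\mathcal A$ by $T_a$. The index ($j$ or $a$) tells to which clustering a parameter belongs.

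The first four steps below do not depend on the shift.

**Sponsors.** Put $\zeta=\varepsilon^{1/(2\beta)}$. For each $a$, divide the space into cubes of side $\zeta r_a$. At least three quarters of $T_a$ lie in $B(c_a,2r_a)$, and this ball meets at most $C_0\zeta^{-d}$ of the cubes, for a constant $C_0$. Call a point of $T_a$ in this ball *eligible* if its cube contains at least $\zeta^dm_a/(4C_0)$ points of $T_a$. At least half of $T_a$ is eligible.

Give each $y\in S_j$ the charge $b_j\,q(y,c_j)$. By (2), the charges sum to at most $\mathrm{val}(\mathcal O)$. Let $y_a$ be the eligible point of $T_a$ with the least charge, and let $Y_a$ consist of the points of $T_a$ in its cube.

Suppose that $y_a\in S_j$, and put $t_a=\sqrt{q(y_a,c_j)}\ge1$. Take the largest dyadic cube containing $c_j$ of side at most $t_a+\zeta r_a$, and denote its side by $D_a$. The *sponsor* $j(a)$ is the cluster of $\mathcal O$ of lowest price with center in this cube. Since $b_{j(a)}\le b_j$, we have

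$$\|y_a-c_{j(a)}\|=O(t_a+\zeta r_a)\qquad\text{and}\qquad\sum_a m_a\,b_{j(a)}\,t_a^2\le2\,\mathrm{val}(\mathcal O).\tag{5}$$

**Gifts.** We choose sets $Z_a\subseteq Y_a$ of size $\lfloor\varepsilon|Y_a|\rfloor$ so that the fraction $\delta_j$ of $S_j$ lying in $\bigcup_aZ_a$ satisfies

$$\delta_jm_j\le\lceil\varepsilon m_j\rceil\quad\text{for all }j,\qquad\sum_j\delta_jv_j\le\varepsilon\,\mathrm{val}(\mathcal O).\tag{6}$$

To this end, regard each point of $Y_a\cap S_j$ as an edge between $a$ and $j$ in a bipartite multigraph. Split each vertex into vertices of degree $1/\varepsilon$ and at most one of smaller degree. By König's theorem, the edges can be properly colored with $1/\varepsilon$ colors.

Every color class has at least $\lfloor\varepsilon|Y_a|\rfloor$ points in $Y_a$ and at most $\lceil\varepsilon m_j\rceil$ points in $S_j$. By averaging, some class also satisfies the second inequality in (6). We take the $Z_a$ from that class.

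Every *nonempty* cluster containing $Z_a$ has size at least

$$\max(1,\lfloor\varepsilon|Y_a|\rfloor)\ge m_a/\Gamma,\qquad\text{where }\Gamma=8C_0\,\varepsilon^{-1}\zeta^{-d}.\tag{7}$$

**New radii.** Put $\ell_a=\|c_a-c_{j(a)}\|$, and note that $\ell_a=O(D_a/\zeta)$. Let $\hat R_j$ be the maximum of $R_j$ and of the numbers $\ell_a+R_a$ with $j(a)=j$. Then $B(c_j,\hat R_j)$ contains $S_j$ and all the clusters sponsored by $j$.

The new radii preserve sparsity. Suppose that $c_j$ lies in a given cube of side $D$ and $\hat R_j\ge D$. There are three possibilities.

- $R_j\ge D$. This happens for at most $K$ indices $j$.
- $\ell_a\ge D/2$ for some $a$ sponsored by $j$. Then $j$ has the lowest price in a dyadic cube of side $\Omega(\zeta D)$. This happens for $O(\zeta^{-d})$ indices.
- $\ell_a<D/2$ and $R_a\ge D/2$ for some $a$ sponsored by $j$. By the sparsity of $\mathcal A$, this happens for $O(K)$ indices.

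So the pairs $(c_j,\hat R_j)$ and $(c_a,R_a)$, taken together, satisfy the counting condition of sparsity with $K'=O(K+\zeta^{-d})$.

**Pairing.** Add empty clusters to $\mathcal O$ so that it has exactly $k$ indices. For each sponsor $j$, choose one $a$ with $j(a)=j$ and set $\pi(a)=j$. Extend $\pi$ arbitrarily to an injection from the indices of $\mathcal A$ to those of $\mathcal O$.

**The new clustering.** Now choose the shift at random, and make the following definitions in turn.

- An index $j$ *fails* if $(c_j,\hat R_j)$ is not good, or more than $\varepsilon m_j$ points of $S_j$ are in frozen clusters, or $j=\pi(a)$ for a frozen $a$. For the added empty clusters, only the last condition applies.
- An index $a$ is *active* if it is frozen or its sponsor fails.
- An index $j$ is *closed* if it fails or $j=\pi(a)$ for an active $a$. Otherwise it is *open*.

By Lemma 2.1 and Markov's inequality, each of these events has probability at most $p=O(1/(\varepsilon U))$. We fix $U=\varepsilon^{-O(1)}$ so large that $\Gamma(2p)^\beta\le\varepsilon$. In particular, $p\le\Gamma p\le\varepsilon$.

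A sponsor $j$ is closed only if it fails. Indeed, $j=\pi(a)$ with $j(a)=j$, and either reason for $a$ to be active makes $j$ fail. Hence *every inactive $a$ has an open sponsor*.

The frozen clusters stay as they are. Consider a point $x\in T_a\cap S_j$, where $a$ is not frozen. We call $x$ *displaced* if $x\in Z_a$ or $j$ is closed.

- If $x$ is not displaced, it goes to the center $c_j$.
- If $x$ is displaced and $a$ is active, it goes to the center $c_a$.
- If $x$ is displaced and $a$ is inactive, it goes to the center $c_{j(a)}$.

Empty clusters are discarded. Since $\pi$ maps the active indices injectively to closed ones, there are at most $k$ clusters in all. With the radii $\hat R_j$ and $R_a$, those that are not frozen are good and form a $K'$-sparse clustering.

**Its value.** The cluster of an active $a$ is a subset of $T_a$ containing $Z_a$. By (1) and (7), its value is at most $\Gamma v_a$. So these clusters, including the frozen ones, have expected total value at most $p\Gamma\,\mathrm{val}(\mathcal A)\le\varepsilon\,\mathrm{val}(\mathcal A)$.

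Let $j$ be open, and let its new cluster have $m_j'\ge1$ points. We claim that

$$m_j'\ge m_j/\theta_j,\qquad\text{where }\theta_j=1+4(\varepsilon+\delta_j)\le6.$$

This is clear for $m_j=1$. For $m_j\ge2$ we have $\delta_j\le\frac12$ by (6), and $m_j'\ge(1-\varepsilon-\delta_j)m_j$.

Let $j=j(a)$ and $x\in T_a$. By (5), $q(x,c_j)=O(t_a^2+\zeta^2r_a^2)$ if $x\in Z_a$, and $q(x,c_j)=O(t_a^2+r_a^2+q(x,c_a))$ in any case. Let $F_a$ consist of the points of $T_a$ lying in closed clusters of $\mathcal O$, and put

$$n_a=|Z_a|+|F_a|,\qquad H_a=\sum_{x\in F_a}\big(r_a^2+q(x,c_a)\big).$$

Then $\mathbf E\,n_a\le2\varepsilon m_a$ and $\mathbf E\,H_a\le2ps_a$. By subadditivity and (1), the value of the new cluster $j$ is at most

$$\varphi\Big(m_j',\ s_j+C_1\sum_a n_at_a^2\Big)+C_1\sum_a\varphi\big(m_j',|Z_a|\zeta^2r_a^2\big)+C_1\sum_a\varphi(m_j',H_a).\tag{8}$$

Here $C_1\ge1$ is a constant, and the sums are over the inactive $a$ sponsored by $j$. For each such $a$, the new cluster contains $Z_a$. We estimate the three terms separately.

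By (1) and (2), the first term is at most $\theta_j\big(v_j+C_1b_j\sum_an_at_a^2\big)$. By (5) and (6), its expected sum over the open $j$ is at most $(1+O(\varepsilon))\mathrm{val}(\mathcal O)$.

In the second term we may assume $Z_a\ne\emptyset$. Since $m_j'\ge|Z_a|$, the two halves of (A2) and then (A1) give

$$\varphi(m_j',|Z_a|\zeta^2r_a^2)\le\varphi(|Z_a|,|Z_a|\zeta^2r_a^2)\le\varphi(m_a,\zeta^2s_a)\le\varepsilon v_a.$$

In the third term, (1) and (7) give $\varphi(m_j',H_a)\le\Gamma\varphi(m_a,H_a)$. By Jensen's inequality and (A1), the expectation of this bound is at most $\Gamma(2p)^\beta v_a\le\varepsilon v_a$.

Each $a$ occurs in (8) for at most one $j$. So the expected total value is at most $(1+O(\varepsilon))\mathrm{val}(\mathcal O)+O(\varepsilon)\mathrm{val}(\mathcal A)$, and some shift does at least this well. $\square$

**The algorithm.** After the preprocessing of Section 3, let $\Pi_0$ consist of a single cluster. We obtain $\Pi_{t+1}$ from $\Pi_t$ as follows.

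1. Apply Lemma 4.1 to $\Pi_t$, obtaining $\mathcal A$.
2. For each of the $P$ shifts, find the frozen clusters of $\mathcal A$. Run the dynamic program on the remaining points, with $k'$ equal to $k$ minus the number of frozen clusters. If it returns a clustering, add the frozen clusters to it.
3. Let $\Pi_{t+1}$ be the result of least value.

By Proposition 6.1 and Lemmas 4.1 and 5.1, there is a constant $C_2$, independent of $\varepsilon$, such that

$$\mathrm{val}(\Pi_{t+1})\le(1+C_2\varepsilon)\,\mathrm{opt}+C_2\varepsilon\,\mathrm{val}(\Pi_t).$$

We may assume that $C_2\varepsilon\le\frac12$. Since $\mathrm{opt}\ge1$ and $\mathrm{val}(\Pi_0)\le n(1+d\Delta^2)$, after $O(L)$ rounds the value is at most $(1+O(\varepsilon))\mathrm{opt}$.

There are $O(UL^2)$ calls of the dynamic program, and $L=O(\log(n/\varepsilon))$. This gives the stated running time and completes the proof of Theorems 1.2 and 1.1. $\square$

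## Appendix: Proof of Theorem 1.3

Here constants may depend on $\alpha$. Let $G=(V,E)$ be a graph with $\nu$ vertices, maximum degree at most 3, and vertex cover number $\mathrm{vc}(G)$. Suppose that the vertices are placed at points $p_v$ so that:

- Each edge $e$ has length 2; we denote its midpoint by $p_e$.
- All the points $p_v$ and $p_e$ have mutual distances at least 1.
- $\|p_e-p_v\|^2\ge3$ whenever $v\notin e$.

The points $\sqrt2\,\mathbf e_v\in\mathbf R^V$ give such a placement for any graph. So does any drawing of $G$ as a subgraph of the planar triangular lattice with edge length 2.

**The construction.** Let $N$ be a positive integer, and put

$$g=2^{\alpha-1}\in[\tfrac12,1),\qquad\kappa=(1-g)N/g,\qquad\Psi=gN|E|+\tfrac12(1-g)N\,\mathrm{vc}(G).$$

For each edge $e$, take $N$ *light* points within distance $\tau$ of $p_e$, with mutual distances at least $\tau/N$. For each vertex $v$, take a *site* consisting of $J$ copies of $p_v$ and $J$ copies of a point at distance $\sqrt{\kappa/J}$ from $p_v$. Let $k=2\nu$.

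We choose first $1/\tau$ and then $J$ as sufficiently large polynomials in $\nu N$. The relative errors denoted by $o(1)$ below are then much smaller than $1/\Psi$, and this remains true after rounding the coordinates to polynomial precision. Measuring costs in units of $J^{\alpha-1}$, we claim that

$$\Psi-2\nu-1\le\mathrm{OPT}\le\Psi+1.\tag{9}$$

For the upper bound, fix a minimum vertex cover. Each site in the cover forms one cluster, and each other site forms two clusters of cost zero. The light points of each edge join the site of an endpoint in the cover. A site with $y$ light points costs at most $(1+o(1))\,g(\kappa/2+y)$, and the total is at most $\Psi+1$.

For the lower bound, put

$$\chi(y)=\min\big(y,\ g(\kappa/2+y)\big)=gy+(1-g)\min(y,N/2).$$

Consider an optimal clustering, and a cluster $S$ that contains a light point and is not a singleton. Regard each site and each light point as a *group*, and let $u\ge1$ be the number of points of $S$ outside its largest group. We use the identity

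$$\sum_{x\in S}\|x-c(S)\|^2=\frac1{2|S|}\sum_{x,x'\in S}\|x-x'\|^2 .$$

It shows that $u\,(J/|S|)^{1-\alpha}\le2N^2(\Psi+1)/\tau^2$. Since $|S|\le3\nu J$, both $u$ and $J/|S|$ are bounded by polynomials independent of $J$. So all but an $o(1)$ fraction of $S$ comes from a single site $v$. We say that the light points of $S$ are *attached* to $v$.

Let $S$ have $aJ$ and $bJ$ points at the two locations of this site. Let $y$ be the sum of $\|p_e-p_v\|^2$ over the light points of $S$, where $e$ is the edge of the point. By the same identity, $S$ costs at least

$$(1-o(1))\,(a+b)^{\alpha-1}\Big(\frac{\kappa\,ab}{a+b}+y\Big).$$

This is at least $(1-o(1))\chi(y)$. For $a+b\le1$ that is clear. Otherwise, use $ab\ge a+b-1$ and put $z=1/(a+b)\in[\frac12,1]$. The resulting lower bound $z^{1-\alpha}(\kappa(1-z)+y)$ is concave in $z$, and its minimum over the two endpoints is $\chi(y)$.

The function $\chi$ is subadditive. So $\mathrm{OPT}\ge(1-o(1))\sum_v\chi(y_v)$, where $y_v$ is the total of $y$ over the clusters at site $v$.

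All slopes of $\chi$ lie in $[\frac12,1]$. Hence reattaching a light point to an endpoint of its edge, from any other vertex, does not increase the sum. Attaching the at most $2\nu$ light singletons to endpoints increases it by at most $2\nu$. After these changes, the vertices with $y_v\ge N/2$ form a vertex cover, and the sum is at least $\Psi$. This proves (9).

**Unbounded dimension.** For cubic graphs, $\mathrm{vc}(G)\ge\nu/2$, and approximating $\mathrm{vc}(G)$ within some constant factor greater than 1 is NP-hard [1]. By (9), a $(1+\varepsilon)$-approximation of $\mathrm{OPT}$ determines $\mathrm{vc}(G)$ up to an additive error $O(\varepsilon+1/N)\nu$. Taking $N$ and $1/\varepsilon$ as large constants proves the first assertion.

**The plane.** Vertex cover is NP-hard for planar graphs of maximum degree 3 [11]. Such a graph can be drawn in polynomial time in a square grid of polynomial size, with the edges as internally disjoint grid paths [18].

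Enlarge the drawing by a constant factor and shear it onto the triangular lattice. Make the length of every path odd, replacing one lattice edge by two sides of a triangle where necessary. Replacing an edge by a path of length $2t+1$ increases the vertex cover number by exactly $t$. So vertex cover is NP-hard for the resulting subgraphs of the lattice.

Let $N$ be a large constant multiple of $\nu$, and let $\varepsilon$ be a small constant multiple of $1/\nu$. By (9), a $(1+\varepsilon)$-approximation of $\mathrm{OPT}$ then determines $\mathrm{vc}(G)$ exactly. This proves the second assertion. $\square$
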